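# Model Selection from Independent Runs: A Sharp Threshold for Bandits and MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Ray Chowdhury select among nested, separated function classes by restarting a base algorithm in epochs and testing the data it produces. Their burn-in depends on the metric entropy of the biggest class, and they expect some such dependence to be unavoidable. We show that the number of restarts decides whether it can be removed. Let $\rho$ be the largest number of independent, arbitrarily long threshold patterns in the signs of differences between models. If the smaller classes are totally bounded or convex, then $\rho+1$ long runs of arbitrary algorithms identify the true class, whatever the entropy of the biggest one. In contrast, $\rho$ runs can be useless at any length. For general hierarchies we locate the threshold within a factor of two. The upper bound rests on a uniform law of large numbers for several independent martingales. In MDPs with horizon $H$ and margin $\Delta$, we construct $v$-parameter families, for every $v\lesssim\Delta^{-2}$, that $v+1$ long episodes identify and that no agent identifies in $v$ episodes. The worst-case additive regret for such families is $\Theta(vH)$.

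## 1 Introduction

We consider *model selection* in multi-armed bandits and Markov decision processes (MDPs). A learner is given classes $\mathcal F_1\subset\dots\subset\mathcal F_M$. It wants to do as well as an oracle that knows the smallest class $\mathcal F_{m^*}$ containing the true model.

Ghosh and Ray Chowdhury [7] treat this problem when every model in a wrong class differs from the truth by a margin $\Delta$. Their algorithms, `ABL` for bandits and `ARL` for MDPs, start a fresh base algorithm in each epoch. Between epochs, a test examines the accumulated data and picks a class. The test is *passive*: it chooses no actions, and it is meant to work on top of any base algorithm. The time it needs to find $m^*$ is the additive cost of model selection. Their bound on this time contains the metric entropy of $\mathcal F_M$, and Remark 2 of [7] suggests that a dependence on the complexity of $\mathcal F_M$ cannot be avoided. We ask exactly what must be assumed of that class.

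An example shows what is at stake. Let $\mathcal F_1$ contain only the constant $1/2$ on $[0,1]$. Let $\mathcal F_2$ also contain the functions that jump from $1/2-\Delta$ to $1/2+\Delta$ at some point $\theta$. Suppose that rewards are Bernoulli and that the base algorithm always plays the posterior median of $\theta$ under a uniform prior. Averaged over $\theta$, the rewards are then independent fair coins, exactly as under $\mathcal F_1$. No test can use such a run, however long it is.

Two independent runs behave differently. Under $\mathcal F_1$, each run may fit a spurious jump, but the two runs are unlikely to fit the *same* jump. Thus discarding the base algorithm's memory makes the problem solvable. We turn this observation into a general characterization.

### 1.1 Our Contributions

We attach two *order ranks* $\rho^+,\rho^-$ to a hierarchy. They count independent threshold patterns among the models above and below a given model. We prove that the least number $R^*$ of runs permitting passive selection satisfies
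$$\max(\rho^+,\rho^-)+1\;\le\;R^*\;\le\;\rho^++\rho^-+1 .$$
If the total boundedness assumption of [7] is dropped only for the biggest class, then $\rho^-=0$ and $R^*=\rho^++1$ exactly. When the number of sign patterns grows polynomially, we also give an explicit run length of order $\Delta^{-2}\log(1/\Delta)$ with no entropy term.

It follows that fresh epochs allow a finite burn-in exactly when the sign classes have bounded VC dimension. Epochs that share their data allow one exactly when the Littlestone dimension is bounded. For finite classes, `ABL`'s own schedule and base algorithm can force a burn-in of order $\Delta^{-2}\log|\mathcal F_M|$ on every test.

In a bandit, a learner that overrides the base algorithm can simply repeat one action $O(\Delta^{-2})$ times. Our bandit lower bounds therefore concern passive selection. In an MDP the agent cannot choose its states, and our lower bound holds for *all* agents.

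**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $C$ is a universal constant. Spaces are standard Borel, and events that quantify over a class are assumed measurable.

### 1.2 Related Work

**Model Selection under Separability:** Without further assumptions, oracle regret is unattainable [18]. Under separability, [7, 8, 9] obtain an additive cost involving the complexity of the biggest class. For contextual bandits with i.i.d. contexts, the approach of [17] replaces it by the complexity of the true class (see the comparison in [9]). For two classes with $m^*=2$ these coincide. None of these works characterizes the classes that permit selection.

**Learning from Dependent Data:** For one adaptively generated sequence, uniform laws of large numbers are governed by the Littlestone dimension [19, 1]. This is the case $d=1$ of our Lemma 1(a), and it already excludes the step functions above. Tu, Frostig and Soltanolkotabi [24] show that linear regression attains i.i.d. rates once the number of trajectories is of the order of the dimension. Sontag [23] shows that $2v+1$ generic noiseless experiments suffice to distinguish the models of an analytic $v$-parameter family. Our threshold concerns noisy data, arbitrary classes and worst-case adaptive sampling.

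**Independent Orders and Posterior Matching:** Our grids are finite versions of Shelah's IRD-patterns [22]. Our rank is a set-system analogue of the op-dimension of Guingona and Hill [11], and Chase and Freitag [5] prove a Sauer–Shelah lemma for the related op-ranks. We know of no earlier interpretation of this quantity as a number of independent runs. The sampling rule in our lower bounds is the feedback code of Horstein [14], generalized in [21].

## 2 Model Selection in Functional Bandits

In each round an algorithm plays $x_t\in\mathcal X$ and observes a reward $y_t\in[0,1]$. The reward is drawn from a fixed law attached to $x_t$, with mean $f^*(x_t)$. The regret is $\sum_{t\le T}(\sup f^*-f^*(x_t))$. All classes consist of $[0,1]$-valued functions.

### 2.1 Model Selection Objective

For $f\in\mathcal F_M$, let $m(f)$ be the index of the first class containing $f$. Put $m^*=m(f^*)$ and $\mathcal F_0=\emptyset$.

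**Assumption 1 (Separability).** For a given $\Delta\in(0,1]$, the function $f^*$ belongs to
$$\mathcal G=\{f\in\mathcal F_M:\ |f(x)-g(x)|\ge\Delta\ \text{ for all }x\in\mathcal X,\ g\in\mathcal F_{m(f)-1}\}.$$

The local separability condition of [7] compares $g(x)$ with $f^*(x')$, where $x'\ne x$ and $|f^*(x)-f^*(x')|\le\eta$. Such an $x'$ is assumed there to exist for every $x$. By the triangle inequality, either condition implies the other after lowering the margin by $\eta$. Since [7] requires $\eta\le\Delta^2/8$, the two are equivalent up to constants. In our examples, the points $x'$ can be supplied by duplicating actions.

A *run* is the transcript of an algorithm started with empty memory and its own randomness. Runs of algorithms fixed in advance are independent. A *selector* maps a collection of runs to an index in $[M]$.

**Definition 1 (Number of runs).** $R^*$ is the least $R\ge1$ with the following property, or $\infty$ if there is none. For every $\delta>0$ there are a length $n$ and a selector that returns $m^*$ with probability at least $1-\delta$ from $R$ runs of length $n$. This must hold for all $R$ algorithms, all $f^*\in\mathcal G$ and all reward laws with mean $f^*$.

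Members of $\mathcal G$ with different indices differ by at least $\Delta$ everywhere. Hence each $f\in\mathcal G$ has two classes of $\pm1$-valued functions, its *sign classes*:
$$\mathcal H_f^{+}=\{\operatorname{sign}(g-f):g\in\mathcal G,\ m(g)>m(f)\},\qquad \mathcal H_f^{-}=\{\operatorname{sign}(g-f):g\in\mathcal G,\ m(g)<m(f)\}.$$

**Definition 2 (Order rank).** A *$(d,k)$-grid* in $\mathcal H\subset\{\pm1\}^{\mathcal X}$ consists of points $x_{i,l}$, for $i\in[d]$ and $l\in[k]$, and functions $h_j\in\mathcal H$, for $j\in[k]^d$, such that
$$h_j(x_{i,l})=+1\iff j_i\le l .$$
The rank $\rho^+$ is the supremum of those $d\ge1$ such that, for every $k$, some $\mathcal H_f^+$ contains a $(d,k)$-grid. It is $0$ if there is no such $d$. The rank $\rho^-$ is defined in the same way from the classes $\mathcal H_f^-$.

For an integer $v\ge0$, a class has *degree $v$ with constant $A\ge1$* if it realizes at most $(Aq)^v$ patterns on any $q$ points. A grid has $k^d$ patterns on $dk$ points, so a common degree and constant bound the rank by $v$. By the Sauer–Shelah lemma, VC dimension $v$ implies degree $v$ with constant $2$.

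### 2.2 Algorithm: Voting across Runs (`VAR`)

`ABL` pools all epochs into one statistic. We keep the runs apart and discard a model only when a single rival defeats it in several of them.

> **Algorithm 1: Voting across Runs (`VAR`)**
>
> **Input:** the classes, the margin $\Delta$, an integer $\nu\ge0$, and $R$ runs of length $n$.
>
> 1. For $f,g\in\mathcal G$ with $m(f)<m(g)$, say that $g$ *defeats* $f$ in a run if
> $$\frac1n\sum_{t=1}^n\operatorname{sign}(g-f)(x_t)\,\big(y_t-f(x_t)\big)\ge\frac\Delta2 .$$
> 2. Discard $f$ if some $g$ defeats it in more than $\nu$ runs.
> 3. Return the least index $m(f)$ of a remaining $f$, or $M$ if none remains.

We make no claim about the computational cost of this rule.

### 2.3 Performance Guarantee of `VAR`

A *noise sequence* is a random sequence $(x_t,\epsilon_t)_{t\le n}$ with $|\epsilon_t|\le1$ and $\mathbb E[\epsilon_t\mid x_1,\epsilon_1,\dots,x_{t-1},\epsilon_{t-1},x_t]=0$. A function $h$ *$\alpha$-fits* it if $\sum_t h(x_t)\epsilon_t\ge\alpha n$.

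**Lemma 1 (Law of large numbers for several runs).** *Fix $d\ge1$ and $\alpha\in(0,1]$. Given $d$ independent noise sequences of length $n$, let $p$ be the probability that some $h\in\mathcal H\subset\{\pm1\}^{\mathcal X}$ $\alpha$-fits all of them.*

*(a) If $\mathcal H$ contains no $(d,k)$-grid, then $p\le\psi_{d,k,\alpha}(n)$. The function $\psi_{d,k,\alpha}$ depends only on its subscripts and tends to $0$ as $n\to\infty$.*

*(b) If $\mathcal H$ has degree $d-1$ with constant $A$, then $p\le(8Adn)^{2d}e^{-n\alpha^2/2}$.*

**Theorem 1 (Model selection of `VAR`).** *Under Assumption 1, `VAR` returns $m^*$ with probability at least $1-\delta$ in each of the following cases, whichever algorithms produce the runs.*

*(a) No $\mathcal H_f^+$ contains a $(v^++1,k)$-grid, and no $\mathcal H_f^-$ contains a $(v^-+1,k)$-grid. We take $\nu=v^+$, $R=v^++v^-+1$ and $n\ge n_0(R,k,\Delta,\delta)$.*

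*(b) All $\mathcal H_f^\pm$ have degree $v^\pm$ with constant $A$. We take $\nu=v^+$, $R=v^++v^-+1$ and*
$$n\ge\frac{C}{\Delta^2}\Big(R\log\frac{2AR}{\Delta}+\log\frac1\delta\Big).\tag{1}$$

**Remark 1 (Cost of model selection).** Collect $R$ runs of any base algorithm, apply `VAR`, and hand the remaining rounds to the base algorithm of the selected class. With probability $1-\delta$, this adds at most $Rn$ to the oracle's regret. With the doubling epochs of [7], use the first $n$ rounds of $R$ consecutive epochs, at cost $O(2^Rn)$. Neither cost involves $T$, $M$ or a covering number.

**Remark 2 (Unknown margin).** Suppose the ranks are finite for every margin. Divide the epochs into groups, keeping the class fixed within each group. Make group $j$ large enough to apply `VAR` with margin $2^{-j}$ and error probability $2^{-j}\delta$. With probability $1-\delta$, all answers with $2^{-j}\le\Delta$ are correct.

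### 2.4 Lower Bounds

The next result applies to every hierarchy.

**Theorem 2 (Grids prevent selection).** *For all $R,n,\Delta,\delta$ there is a $k$ with the following property. Suppose some $\mathcal H_f^+$ or $\mathcal H_f^-$ contains an $(R,k)$-grid. Then there are $R$ deterministic algorithms such that every selector, given their runs of length $n$, errs with probability at least $1/2-\delta$ for some $f^*\in\mathcal G$ with Bernoulli rewards. The selector may know the algorithms.*

**Corollary 1 (The threshold).** *For every hierarchy,*
$$\max(\rho^+,\rho^-)+1\le R^*\le\rho^++\rho^-+1 .$$
*Moreover:*

1. *$R^*=\rho^++1$ if each of $\mathcal F_1,\dots,\mathcal F_{M-1}$ is convex or totally bounded in the supremum norm.*
2. *$R^*<\infty$ if and only if the sign classes have uniformly bounded VC dimension.*
3. *$R^*=1$ if and only if they have uniformly bounded Littlestone dimension.*
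4. *For every pair of finite ranks, some hierarchy attains the upper bound.*

**Remark 3 (Why restart).** Fresh doubling epochs supply arbitrarily many long runs, so item 2 describes when they allow a finite burn-in. If base algorithms may use all earlier data, the whole history is a single run and item 3 applies. Switching classes does not evade Theorem 2, because all $M$ base algorithms may behave alike during the burn-in.

**Remark 4 (Identical algorithms).** In `ABL`, the base algorithm can infer the epoch number from its confidence parameter, so different runs may behave differently. The lower bound on $R^*$ does not need this. Let every run choose uniformly among the $R$ algorithms of Theorem 2. The choices are distinct with probability $R!/R^R$, so the error stays bounded away from zero.

For finite classes, the same idea gives a quantitative bound for the optimistic base algorithm [20] used in [7].

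**Theorem 3 (Finite classes under doubling epochs).** *Let $\Delta\le1/4$, $\tau=2+4+\dots+2^I$ and $T>\max(\tau,2/\Delta)$. There are finite classes $\mathcal F_1\subset\mathcal F_2=\mathcal G$ with*
$$\log|\mathcal F_2|\le22\Delta^2\tau+(I+2)^2,$$
*and a tie-breaking rule for the base algorithm of `ABL`, with the following property. Whichever classes are used in the first $I$ epochs, every selector then errs with probability greater than $1/3$ for some $f^*\in\mathcal F_2$ with Bernoulli rewards. The rule uses only the epoch number and the current epoch's data.*

**Remark 5 (Dependence on the biggest class).** For large $\tau$, the burn-in is therefore $\Omega(\Delta^{-2}\log|\mathcal F_M|)$. This is tight: by Azuma's inequality and a union bound, `VAR` with one run and $\nu=0$ errs with probability at most $|\mathcal F_M|e^{-n\Delta^2/8}$.

Lemma 1 of [7] states a burn-in of order $\log T\cdot\max\{\Delta^{-4},\log|\mathcal F_M|\}$ at constant confidence. Taking $T\asymp\tau\asymp\Delta^{-6}$ shows that this cannot hold for all tie-breaking rules, whatever test is used. The proof there needs $\log|\mathcal F_M|/\tau$ to be small compared with $\Delta^2$, which the stated condition does not ensure.

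## 3 Model Selection in Episodic MDPs

An MDP has horizon $H$, a fixed initial state $s_1$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown kernel $P^*$. We are given $\mathcal P_1\subset\dots\subset\mathcal P_M$, and $\mathcal P_{m^*}$ is the first family containing $P^*$. Let $(PV)(s,a)$ be the mean of $V$ under $P(\cdot\mid s,a)$. Regret is the sum over episodes of the suboptimality of the chosen policy at $s_1$.

Separation cannot hold for constant $V$, and [7] invokes it for the value functions computed by `UCRL-VTR` [3]. Our upper bound needs only one of these, the last-step value function $\varphi(s)=\max_ar(s,a)$, which is common to all models.

**Assumption 2 (Separability).** For all $P\in\mathcal P_{m^*-1}$ and all $(s,a)$, we have $|(P\varphi)(s,a)-(P^*\varphi)(s,a)|\ge\Delta$.

Call $P^*$ *strongly separated* if this holds with $\varphi$ replaced by the optimal value function of any kernel in $\mathcal P_M$ at any of the steps $1,\dots,H$. Our lower bound holds under this stronger condition.

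### 3.1 Algorithm and Performance Guarantee

Put $\mathcal X=\mathcal S\times\mathcal A$ and $\mathcal F_m=\{P\varphi:P\in\mathcal P_m\}$. Ranks and degrees now refer to this hierarchy. An episode is a run of length $H$, with $x_t=(s_t,a_t)$ and $y_t=\varphi(s_{t+1})$. The algorithm plays any fixed policy for $R$ episodes, applies `VAR`, and then runs the base algorithm of the selected family.

**Theorem 4 (Regret of `VAR`).** *Suppose Assumption 2 holds, together with either case of Theorem 1 for $n=H$. With probability at least $1-\delta$, the algorithm selects $\mathcal P_{m^*}$. On that event, its regret is at most $RH$ plus that of the base algorithm on $\mathcal P_{m^*}$ over the remaining episodes.*

So for long horizons, the number of episodes needed depends on neither $\Delta$ nor the entropy. By comparison, Lemma 2 of [7] asks for at least order $H^3\Delta^{-4}+H\log\mathcal N(\mathcal P_M)$ episodes, where $\mathcal N$ is a covering number.

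### 3.2 A Lower Bound for All Agents

**Theorem 5 ($v$ episodes are not enough).** *Let $v\ge1$, $\Delta\le1/(72\sqrt v)$ and $H\ge2$. Each statement below holds for some pair of finite families $\mathcal P_1\subset\mathcal P_2$ whose members are all strongly separated. These families have degrees $v^+=v$ and $v^-=0$, with constant $A=3v(6v^2)^v$.*

*(a) After $v$ episodes, every agent misidentifies $m^*$ with probability greater than $1/3$ for some $P^*\in\mathcal P_2$.*

*(b) Let $v\ge4$. There is an oracle, told only $m^*$, such that for every agent some $P^*\in\mathcal P_2$ has the following property. With probability at least $1/3$, the agent's regret exceeds the oracle's by at least $v(H-1)/96$ from episode $v$ onward.*

*In both cases, $\log|\mathcal P_2|\le Cv(\Delta^2H+\log 2v)$.*

**Remark 6 (Sharpness).** The constant $A$ does not depend on $H$. By Theorem 4, $v+1$ episodes suffice for these same families once
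$$H\ge C\Delta^{-2}\big(v^2\log(1/\Delta)+\log(1/\delta)\big).$$
In this range the episode count is exact, and the worst-case additive cost is $\Theta(vH)$. That cost is also $\Omega(\Delta^{-2}\log|\mathcal P_2|)$, so here every agent pays for the entropy of the biggest class.

The restriction $v\lesssim\Delta^{-2}$ is necessary. Estimating $(P^*\varphi)(s_1,a)$ for one action $a$ identifies $m^*$ in $O(\Delta^{-2}\log(1/\delta))$ episodes.

## 4 Conclusion

Under separability, passive model selection can dispense with the entropy of the biggest class once the number of independent runs exceeds its order rank. With fewer runs it cannot. Two questions remain open. When both ranks are positive, we determine $R^*$ only within a factor of two. Also, our proof of Theorem 1(a) gives a very large run length, and we obtain a polynomial one only under a degree bound.

# Supplementary Material

## A Proofs for Bandits

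We use three classical facts.

* **(F1) Dense sets contain boxes [6].** For all $d,k$ and $\beta>0$, there is a $k'$ such that every subset of $[k']^d$ of density at least $\beta$ contains a product of $d$ sets of size $k$.
* **(F2) Product Ramsey theorem [10].** For all $R,s,c$, there is a $k$ such that every $c$-colouring of $\binom{[k]}3^R$ is constant on $\prod_i\binom{I_i}3$ for some $s$-element sets $I_1,\dots,I_R\subset[k]$.
* **(F3) Two-point decomposition [16, Ch. 14].** Every centred law on $[-1,1]$ is a mixture of centred laws supported on at most two points of $[-1,1]$. The mixture can be chosen to depend measurably on the law.

### A.1 Classes without long ladders

Let $\Sigma$ be a finite metric space, and let $\mathcal U$ be a class of maps $\mathcal X\to\Sigma$. A *$\beta$-ladder of length $k$* consists of $x_1,\dots,x_k\in\mathcal X$, maps $u_1,\dots,u_k\in\mathcal U$, and symbols $\sigma,\sigma'$ at distance greater than $\beta$. We require that $u_j(x_l)=\sigma$ for $j\le l$ and $u_j(x_l)=\sigma'$ for $j>l$.

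A *prediction rule* outputs a symbol at time $t$ as a function of $x_1,\dots,x_t$. The next lemma combines the tree-to-order argument of [13, 2, 15] with the experts construction of [4].

**Lemma 2.** *Suppose $\mathcal U$ has no $\beta$-ladder of length $k$, and put $D=(2|\Sigma|)^{k|\Sigma|^2}$. There is a set of at most $(n|\Sigma|+1)^D$ prediction rules such that, for every $u\in\mathcal U$ and every $x_1,\dots,x_n$, some rule is within $2\beta$ of $u(x_t)$ at all times $t\le n$.*

*Proof.* A *tree for* $\mathcal W\subset\mathcal U$ is a complete binary tree with a point at each internal node. The two outgoing edges of each node carry symbols at distance greater than $2\beta$. For each root-to-leaf path, some member of $\mathcal W$ must take the indicated values at the indicated points. Let $\operatorname{dep}(\mathcal W)$ be the supremum of the depths of such trees, with $\operatorname{dep}(\emptyset)=-1$.

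A *subtree* of depth $s\ge1$ is a node together with a subtree of depth $s-1$ somewhere below each of its two edges. A subtree of a tree for $\mathcal W$ is again a tree for $\mathcal W$.

If the nodes of a tree are coloured, the largest depths of monochromatic subtrees, summed over colours, are at least the depth of the tree. To see this by induction, pass to the child below which the root's colour has the smaller such depth. Restoring the root raises that depth by at least one and lowers none of the others.

We claim that $\operatorname{dep}(\mathcal U)<D$. Otherwise, start with a tree of depth $D$ and $\mathcal W=\mathcal U$, and repeat the following for $j=1,\dots,k|\Sigma|^2$.

1. Choose $u_j\in\mathcal W$ and colour each node $x$ by $u_j(x)$.
2. Take a deepest monochromatic subtree. Let $\sigma_j$ be its colour and $x_j$ its root.
3. One edge at this root has a symbol $\sigma_j'$ at distance greater than $\beta$ from $\sigma_j$. Keep only the part of the subtree below that edge, and only the members of $\mathcal W$ with $u(x_j)=\sigma'_j$.

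A depth $s\ge2|\Sigma|$ becomes at least $s/|\Sigma|-1\ge s/(2|\Sigma|)$, so all steps can be carried out. By construction, $u_j(x_l)=\sigma_j$ for $j\le l$ and $u_j(x_l)=\sigma_l'$ for $j>l$. Some pair $(\sigma_j,\sigma_j')$ occurs $k$ times, which gives a ladder. This proves the claim.

We now define one rule for each set of at most $D$ exceptional times with prescribed symbols. The rule maintains a class $\mathcal W$, initially $\mathcal U$. At an ordinary time it outputs a symbol $\sigma$ maximizing $\operatorname{dep}\{u\in\mathcal W:u(x_t)=\sigma\}$, with ties broken in a fixed order. At an exceptional time it outputs the prescribed symbol and restricts $\mathcal W$ to the maps taking that value at $x_t$.

Given $u$ and the sequence of points, declare a time exceptional, with symbol $u(x_t)$, whenever the ordinary output would be more than $2\beta$ from $u(x_t)$. Then $u$ stays in $\mathcal W$. Each exceptional time lowers $\operatorname{dep}(\mathcal W)$, since otherwise the restrictions to two distant symbols would both have full depth and could be joined into a deeper tree. Hence there are at most $D$ exceptional times. ∎

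### A.2 Proof of Lemma 1(a)

Let $\psi_{d,k,\alpha}(n)$ be the supremum of $p$ over all classes without a $(d,k)$-grid and all independent noise sequences. We use induction on $d$, starting at $d=0$. A $(0,k)$-grid is a single function, so a class without one is empty and $\psi_{0,k,\alpha}=0$.

Assume the claim for $d$. Fix $k,\alpha$ and $\delta>0$, and put $\beta=\alpha/8$. Choose $k'$ from (F1) for density $\beta/2$. Then choose $b$ with $\psi_{d,k',\alpha/4}(b)\le\delta$. Let $\mathcal H$ contain no $(d+1,k)$-grid, and consider $d+1$ independent noise sequences of length $n\ge2b/\alpha$.

**Step 1: shorten the first $d$ sequences.** Cut each of them into blocks of length $b$ and discard the remainder. Every block is itself a noise sequence.

If $h$ $\alpha$-fits a sequence, its block averages have mean at least $\alpha/2$. Each is at most $1$, so $h$ $(\alpha/4)$-fits at least an $\alpha/4$ fraction of the blocks. Averaging over all choices of one block per sequence, we find a fixed choice with
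$$p\le(4/\alpha)^d\,\mathbb P(E).$$
Here $E$ is the event that some $h$ $(\alpha/4)$-fits the $d$ chosen blocks and $\alpha$-fits the last sequence.

**Step 2: confine the blocks to a finite set.** Generate each round of a block from three independent uniform seeds. The first draws $x_t$ given the past. The second draws a centred two-point law from the decomposition (F3) of the conditional law of $\epsilon_t$. The third draws $\epsilon_t$ from that two-point law.

Condition on all seeds of the first two kinds. The blocks remain noise sequences, independent of each other and of the last sequence. Now $x_t$ has at most $2^{t-1}$ possible values. It therefore suffices to bound $\mathbb P(E)$ when all points of the blocks lie in a fixed set $Z$ with $|Z|\le d2^b$.

**Step 3: apply the induction hypothesis.** Let $\mathcal H'$ consist of the members of $\mathcal H$ that $\alpha$-fit the last sequence. This random class is independent of the blocks. If its restriction to $Z$ has no $(d,k')$-grid, the conditional probability of $E$ is at most $\delta$. Thus
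$$\mathbb P(E)\le\delta+\mathbb P\big(\mathcal H'\text{ has a }(d,k')\text{-grid with points in }Z\big).\tag{2}$$
There are at most $(1+d2^b)^{dk'}$ choices of the grid points $(x_{i,l})$. Fix one.

For $j\in[k']^d$, let $\mathcal H_j\subset\mathcal H$ consist of the functions with the $j$-th grid pattern on these points. Regard $\mathcal U=\prod_j\mathcal H_j$ as a class of maps into $\Sigma=\{\pm1\}^{[k']^d}$, equipped with normalized Hamming distance. This class is not random. Write $\bar\sigma$ for the average of the coordinates of $\sigma$. If $\mathcal H'$ has a grid on the chosen points, then some $u\in\mathcal U$ satisfies, on the last sequence,
$$\sum_t\overline{u(x_t)}\,\epsilon_t\ge\alpha n.\tag{3}$$

**Step 4: $\mathcal U$ has no $\beta$-ladder of length $k+1$.** Suppose it has one, with maps $u_a$, points $z_l$ and symbols $\sigma,\sigma'$. On a set of coordinates $j$ of density at least $\beta/2$, the pair $(\sigma_j,\sigma_j')$ is always $(+,-)$ or always $(-,+)$. By (F1), this set contains a product $J_1\times\dots\times J_d$ with $|J_i|=k$.

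Consider the first case. Take the points $x_{i,l}$ with $l\in J_i$ as the first $d$ rows, and $z_1,\dots,z_k$ as row $d+1$. The functions $(u_a)_j\in\mathcal H$, for $j\in\prod_i J_i$ and $a\in[k]$, form a $(d+1,k)$-grid on these points.

In the second case, use $u_{k+2-a}$ and $z_{k+1-l}$ for $a,l\in[k]$. Since $k+2-a>k+1-l$ exactly when $a\le l$, we again obtain a grid. Both cases contradict the hypothesis on $\mathcal H$.

**Step 5: conclude.** Apply Lemma 2 to $\mathcal U$, with $D$ corresponding to length $k+1$. Symbols within distance $2\beta$ have averages within $4\beta=\alpha/2$. So (3) implies that the outputs $\sigma_t$ of some prediction rule satisfy $\sum_t\bar\sigma_t\epsilon_t\ge\alpha n/2$. For each rule, Azuma's inequality bounds this probability by $e^{-n\alpha^2/8}$. With (2), we obtain
$$\psi_{d+1,k,\alpha}(n)\le(4/\alpha)^d\Big(\delta+(1+d2^b)^{dk'}(n|\Sigma|+1)^De^{-n\alpha^2/8}\Big).$$
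The quantities $b,k',|\Sigma|,D$ do not depend on $n$. Let $n\to\infty$ and then $\delta\to0$. ∎

### A.3 Proof of Lemma 1(b)

By Azuma's inequality, a fixed $h$ $\alpha$-fits a noise sequence with probability at most $e^{-n\alpha^2/2}$. Put $Q=\lfloor e^{n\alpha^2/2}/(2d)\rfloor$. The claim is trivial if $Q=0$, so we may assume $Q\ge e^{n\alpha^2/2}/(4d)$. Let $L=2AdQn$ and $\lambda=\lceil\log_2L\rceil$. Since $L\le Ane^{n/2}$, we have $\lambda\le3An$.

Draw $Q$ independent copies of each of the $d$ sequences. Let $E$ be the event that some $h$ fits at least $d\lambda$ of these $dQ$ copies. We bound $\mathbb P(E)$ by double sampling, as in [12].

Give each copy an independent ghost with the same law. A function witnessing $E$ fits no ghost with probability at least $1-dQe^{-n\alpha^2/2}\ge1/2$. The class has at most $L^{d-1}$ patterns on the points of all copies and ghosts. Now swap each copy with its ghost independently with probability $1/2$, which preserves the joint law. A fixed pattern then fits at least $d\lambda$ copies and no ghost with probability at most $2^{-d\lambda}$. Hence
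$$\mathbb P(E)\le2L^{d-1}2^{-d\lambda}\le2/L\le1/Q .$$

There are $Q^d$ tuples consisting of one copy of each sequence, and $p$ is the expected fraction of tuples fitted entirely by some $h$. Outside $E$, the AM–GM inequality shows that each pattern fits at most $\lambda^d$ tuples. Therefore
$$p\le\frac1Q+\frac{L^{d-1}\lambda^d}{Q^d}\le\frac{2(3Adn)^{2d-1}}{Q}\le(8Adn)^{2d}e^{-n\alpha^2/2}.\qquad∎$$

### A.4 Proof of Theorem 1

With $\epsilon_t=y_t-f^*(x_t)$, the runs are independent noise sequences. Take $\alpha=\Delta/2$. Consider the event that no member of $\mathcal H^+_{f^*}$ fits more than $v^+$ runs and no member of $\mathcal H^-_{f^*}$ fits more than $v^-$ runs.

Apply Lemma 1 and a union bound over subsets of the runs. In case (a), this event has probability at least $1-\delta$ for all $n\ge n_0(R,k,\Delta,\delta)$. In case (b), it fails with probability at most $2^{R+1}(8ARn)^{2R}e^{-n\Delta^2/8}$, which is at most $\delta$ under (1).

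On this event, $f^*$ is not discarded. Now let $f\in\mathcal G$ have $m(f)<m^*$, and put $h=\operatorname{sign}(f-f^*)\in\mathcal H^-_{f^*}$. In any run, the statistic of $f^*$ against $f$ equals
$$\frac1n\sum_t|f^*(x_t)-f(x_t)|-\frac1n\sum_th(x_t)\epsilon_t .$$
This exceeds $\Delta/2$ unless $h$ fits the run. So $f^*$ defeats $f$ in at least $R-v^-=v^++1$ runs, and $f$ is discarded. The output is therefore $m^*$. ∎

### A.5 Posterior matching

Both lemmas use the sampling rule of [14, 21].

**Lemma 3 (Exact hiding).** *Let $0\le p^-<p^0<p^+\le1$ and $q=2^n$. Under hypothesis $j\in[q]$, let query $l\in[q-1]$ return a Bernoulli variable with mean $p^+$ if $j\le l$, and mean $p^-$ otherwise. There are a prior on $j$ and a deterministic query rule under which the first $n$ answers are i.i.d. Bernoulli$(p^0)$.*

*Proof.* First let $\theta$ be uniform on $(0,1)$. A query $z\in(0,1)$ has mean $p^+$ if $\theta\le z$, and mean $p^-$ otherwise. The posterior always has a density, so we can choose $z$ with
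$$\mathbb P(\theta\le z\mid\text{past})=\frac{p^0-p^-}{p^+-p^-}.$$
Each answer then has conditional mean $p^0$. Over all histories, the first $n$ rounds use at most $q-1$ query points. Pad them to a list $z_1<\dots<z_{q-1}$, put $z_q=1$, and set $j=\min\{l:\theta\le z_l\}$. ∎

**Lemma 4 (Hiding with few thresholds).** *Let $0<\gamma\le1/4$, and let $j$ be uniform on $[q]$. Let query $l\in[q]$ return a Bernoulli variable with mean $1/2+\gamma$ if $j\le l$, and mean $1/2-\gamma$ otherwise. There is a deterministic query rule such that, for every $n$, the law $\mu$ of the first $n$ answers satisfies*
$$\mathrm{KL}(\mu\,\|\,\text{uniform})\le\frac{e^{22\gamma^2n}}{5q}.$$

*Proof.* Let $\pi_t$ be the posterior after $t$ answers. As $l$ goes from $0$ to $q$, the quantity $2\pi_t([l])-1$ rises from $-1$ to $1$ in steps of at most $2\|\pi_t\|_2$. So we can query an $l$ with $|2\pi_t([l])-1|\le\|\pi_t\|_2$. If $l=0$ qualifies, then so does $l=q$.

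The conditional mean $\bar p$ of the next answer satisfies $|\bar p-1/2|\le\gamma\|\pi_t\|_2$. Since KL is at most $\chi^2$, this round contributes at most $4\gamma^2\|\pi_t\|_2^2$ to the divergence. If $p_j$ is the mean of the answer under hypothesis $j$, Bayes' rule gives
$$\mathbb E\big[\|\pi_{t+1}\|_2^2\mid\text{past}\big]=\sum_j\pi_t(j)^2\Big(1+\frac{(p_j-\bar p)^2}{\bar p(1-\bar p)}\Big)\le(1+22\gamma^2)\|\pi_t\|_2^2 .$$
Here we used $|p_j-\bar p|\le2\gamma$ and $\bar p(1-\bar p)\ge3/16$. By the chain rule, the divergence is at most $(4\gamma^2/q)\sum_{t<n}(1+22\gamma^2)^t\le e^{22\gamma^2n}/(5q)$. ∎

### A.6 Proof of Theorem 2

Let the grid have points $x_{i,l}$ and functions $\operatorname{sign}(g_j-f)$, where $g_j\in\mathcal G$ and $m(g_j)\ne m(f)$. The grid controls only signs, so we first make the values nearly homogeneous.

Put $q=2^n$ and $\kappa=\min\{\Delta,\delta/(Rn)\}$. By *rounding* we mean rounding down to a multiple of $\kappa$. Colour each tuple of triples $(\{l_i<j_i<l_i'\})_{i\in[R]}$ by the rounded values of
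$$\big(g_j(x_{i,l_i}),\ f(x_{i,j_i}),\ g_j(x_{i,l'_i})\big)_{i\in[R]},\qquad j=(j_1,\dots,j_R).$$
There are at most $(1+1/\kappa)^{3R}$ colours. For $k$ large enough, (F2) gives sets $I_i$ of size $2q+1$ on which the colour is constant, say $(p_i^-,p_i^0,p_i^+)_{i\in[R]}$.

In $I_i$, use the elements in positions $2,4,\dots,2q$ as hypotheses $j_i$. Use those in positions $3,5,\dots,2q-1$ as queries $l$. Each of these elements has a smaller and a larger element in $I_i$. So for all such $j$ and $l$:

* $f(x_{i,l})$ rounds to $p_i^0$;
* $g_j(x_{i,l})$ rounds to $p_i^+$ if $j_i<l$;
* $g_j(x_{i,l})$ rounds to $p_i^-$ if $j_i>l$.

In the last two cases, $g_j-f$ is at least $\Delta$ and at most $-\Delta$, respectively. Since $\kappa\le\Delta$, we get $p_i^-<p_i^0<p_i^+$.

Let algorithm $i$ apply Lemma 3 to row $i$, and draw the $j_i$ independently from the corresponding priors. With rounded means, the rewards under this mixture have exactly the same law as under $f$. The actions are functions of the past rewards, so the transcripts also have the same law.

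Undoing the rounding moves each law by at most $Rn\kappa\le\delta$ in total variation. A correct selector outputs $m(f)$ under $f$ and a different index under every $g_j$. Its error probabilities under $f$ and under the mixture therefore sum to at least $1-2\delta$. ∎

### A.7 Proof of Corollary 1

The upper bound is Theorem 1(a) with $v^\pm=\rho^\pm$. The lower bound is Theorem 2, since deleting rows from a grid leaves a grid.

1. Fix $f\in\mathcal G$. If $\mathcal F_{m(f)-1}$ is convex, its members all lie on the same side of $f$ at each point. Otherwise a convex combination would agree with $f$ there. Hence $|\mathcal H_f^-|\le1$. If $\mathcal F_{m(f)-1}$ is totally bounded, two members in one ball of radius $\Delta/2$ give the same sign function, so $|\mathcal H_f^-|$ is at most a covering number. Thus the sizes $|\mathcal H_f^-|$ are uniformly bounded, and $\rho^-=0$.

2. Bounded VC dimension bounds the degrees and hence the ranks. Conversely, any $dk$ shattered points carry a $(d,k)$-grid.

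3. Apply the depth bound in the proof of Lemma 2 to $\Sigma=\{\pm1\}$. Together with the reversal in Step 4 of A.2, it shows that a class without a $(1,k)$-grid has Littlestone dimension bounded in terms of $k$. Conversely, binary search in a $(1,2^s)$-grid gives a Littlestone tree of depth $s$.

4. Let $\mathcal X$ consist of $a+b\ge1$ disjoint intervals. A *step* on an interval jumps from $1/2-\Delta$ to $1/2+\Delta$ at an arbitrary point, where $\Delta\le1/2$. Members of $\mathcal F_1$ equal $1/2$ on the first $a$ intervals and are steps on the others. Members of $\mathcal F_2\setminus\mathcal F_1$ are steps on the first $a$ intervals and equal $1/2$ on the others. The sign classes have degrees $a$ and $b$ and contain the corresponding grids, so $(\rho^+,\rho^-)=(a,b)$. Assign one run to each interval and use Lemma 3 with $p^0=1/2$. Under a suitable prior on either family, all rewards are independent fair coins. Hence $a+b$ runs do not suffice. For ranks $(0,0)$ the two bounds coincide. ∎

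### A.8 Proof of Theorem 3

Put $q_i=\lceil2^i\exp(22\Delta^22^i)\rceil$ and $\mathcal X=\{(i,l):i\in[I],\,l\in[q_i]\}$. Let $\mathcal F_1$ contain only the constant $1/2$. For $j\in\prod_i[q_i]$, let $g_j(i,l)$ equal $1/2+\Delta$ if $j_i\le l$, and $1/2-\Delta$ otherwise. Let $\mathcal F_2$ consist of $\mathcal F_1$ and all $g_j$. Then $\mathcal G=\mathcal F_2$ and
$$22\Delta^2\tau\le\log|\mathcal F_2|\le22\Delta^2\tau+(I+2)^2 .$$

On a class $\mathcal F$, the base algorithm of [7] maximizes $\max_{f\in\mathcal C}f(x)$. The set $\mathcal C$ contains every $f\in\mathcal F$ whose summed squared distance from the least-squares fit, over the epoch's past actions, is at most $8\sigma^2\log\mathcal N(\mathcal F,1/T)$. Here $\sigma=1/2$ is the sub-Gaussian parameter of Bernoulli noise.

On $\mathcal F_1$ all actions tie. On $\mathcal F_2$ the covering number is $|\mathcal F_2|$, because $T>2/\Delta$. The confidence radius is then at least $44\Delta^2\tau$, while every summed squared distance is at most $4\Delta^2\tau$. So $\mathcal C=\mathcal F_2$ throughout the first $I$ epochs. It contains the constant $1/2+\Delta$, and again all actions tie.

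We may therefore break ties in epoch $i$ by applying Lemma 4 to row $i$, whichever class is in use. For uniform $j$, the epochs are independent. The law of all rewards has divergence at most $\sum_i2^{-i}/5\le1/5$ from their law under $\mathcal F_1$. By Pinsker's inequality, every selector has error at least $(1-10^{-1/2})/2>1/3$ for some $f^*$. ∎

## B Proofs for MDPs

### B.1 Proof of Theorem 4

By Assumption 2, the function $f^*=P^*\varphi$ belongs to $\mathcal G$ and has index $m^*$. Episodes played with a fixed policy are independent. Each is a noise sequence with $\epsilon_t=\varphi(s_{t+1})-f^*(s_t,a_t)$. The proof of Theorem 1 therefore applies unchanged. The first $R$ episodes contribute at most $RH$ to the regret. ∎

### B.2 Proof of Theorem 5

In the construction, the dynamics carry out posterior matching. Each episode meets one of many thresholds, and any $v$ of these thresholds are independent.

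**Construction.** Put $\gamma=3\Delta$ and $U=6v^2$. Choose a prime $q$ between $30v^2e^{22\gamma^2H}$ and twice that number. For $\theta\in\{0,\dots,q-1\}^v$, $i\in[U]$ and $l\in[q]$, define
$$S_i(\theta)=\sum_{e=0}^{v-1}\theta_ei^e,\qquad j_\theta(i)=1+(S_i(\theta)\bmod q),\qquad h_\theta(i,l)=\begin{cases}+1,&j_\theta(i)\le l,\\-1,&\text{otherwise.}\end{cases}$$
Write answers as signs, and let $\ell(w)$ be the query made by the rule of Lemma 4 after the answer word $w$.

The actions are $0,1,\dots,B$, where $B=0$ in part (a) and $B=\lfloor v/4\rfloor$ in part (b). The initial state has reward $0$. Every other state is a tuple $(c,i,w,z,\xi)$, consisting of a level $c\in\{0,1,2\}$, an index $i\in[U]$, a finite word $w$, a sign $z$ and a bit $\xi$. Its reward is $(c+\xi)/3$ under every action.

Let $\mathcal P_1=\{P_0\}$. The family $\mathcal P_2$ also contains a kernel $P_{\theta,a^*}$ for each $\theta$ and each $a^*\in[B]$. When $B=0$, the parameter $a^*$ is absent. The transitions are as follows.

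* **From $s_1$.** Draw $i$ and $z$ uniformly, and let $w$ be empty. Action $0$ gives $c=1$. Other actions give $c=0$, except that $a^*$ gives $c=2$ under $P_{\theta,a^*}$. The bit $\xi$ has mean $1/2$ under $P_0$ and $1/2+\gamma$ under $P_{\theta,a^*}$. These draws are independent.
* **From $(c,i,w,z,\xi)$.** The action has no effect. Draw a sign $y$, equal to $+1$ with probability $1/2$ under $P_0$ and $1/2+\gamma h_\theta(i,\ell(w))$ under $P_{\theta,a^*}$. Draw an independent uniform sign $z'$. Move to $(c,i,wy,z',\mathbf 1\{y=z\})$.

**Separation.** The next bit has conditional mean $1/2+\gamma zh_\theta(i,\ell(w))$. Every later bit has mean $1/2$, because it compares an answer with a sign that has not yet been drawn and is independent of that answer. So the value of a noninitial state with $t$ further rewarded steps is
$$V(c,i,w,z,\xi)=\tfrac13\Big((t+1)c+\xi+\tfrac t2+\mathbf 1\{t\ge1\}\,\gamma z\,h'(i,\ell(w))\Big).$$
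Here $h'=0$ for $P_0$, and $h'=h_{\theta'}$ for a kernel with parameter $\theta'$.

The last term has mean zero after any transition, since the new sign is uniform and independent of the other coordinates. Hence, for all these $V$ and for $P^*=P_{\theta,a^*}$,
$$(P^*V-P_0V)(s,a)=\begin{cases}\Delta\,z\,h_\theta(i,\ell(w)),&s=(c,i,w,z,\xi),\\[2pt] \Delta+\tfrac23(t+1)\mathbf 1\{a=a^*\},&s=s_1.\end{cases}\tag{4}$$
This proves strong separation.

**Degree and size.** The classes $\mathcal H_f^-$ have at most one member. By (4), a pattern of $\mathcal H_f^+$ on $N$ points is determined by $N$ values $h_\theta(i,l)$.

We have $h_\theta(i,l)=+1$ exactly when $bq-\frac12<S_i(\theta)<bq+l-\frac12$ for some integer $0\le b<vU^v$. Thus the pattern is determined by the cell containing $\theta$ in an arrangement of at most $2vU^vN$ hyperplanes in $\mathbb R^v$. There are at most $(2vU^vN+1)^v\le(AN)^v$ cells. Finally, $|\mathcal P_2|\le1+(B+1)q^v$, which gives the stated bound on the size.

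**Indistinguishability.** Let $W$ record the indices, initial bits, signs and answers of the first $v$ episodes. Its law depends on neither the actions nor $a^*$. We compare its law under $P_0$ with its law under a uniformly random $\theta$.

Two indices coincide with probability at most $\binom v2/U\le1/12$. Given distinct indices, the thresholds $j_\theta(i)$ are independent and uniform, because the Vandermonde matrix is invertible modulo $q$. Each initial bit contributes divergence at most $4\gamma^2$. By Lemma 4, the conditional divergence of $W$ is at most
$$4v\gamma^2+\frac{ve^{22\gamma^2H}}{5q}\le\frac1{144}+\frac1{150}\le\frac1{72}.$$
By Pinsker's inequality, the two laws of $W$ are within $1/12+1/12=1/6$ in total variation.

**Part (a).** The agent's observations are a function of $W$. Its error is therefore at least $(1-1/6)/2>1/3$ under some kernel.

**Part (b).** Put $G=(H-1)/3$. Up to a term that does not depend on the action, an episode at level $c$ has value $Gc$.

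If $m^*=1$, the oracle plays action $0$ and has no regret. If $m^*=2$, it tries $1,\dots,B$ until it sees level $2$, and then repeats that action. Its regret is at most $2GB\le Gv/2$ at all times.

Let $N$ be the number of the first $v$ episodes in which the agent starts with a nonzero action. Suppose first that $\mathbb P_{P_0}(N\ge B/4)\ge1/3$. Since $B\ge v/8$, the agent's regret under $P_0$ is then at least $GB/4\ge Gv/32$ with probability at least $1/3$.

Otherwise, draw $a^*$ uniformly and independently of everything else. Under $P_0$, the agent never starts with $a^*$ in these episodes with probability at least $\frac23\cdot\frac34=\frac12$. Until $a^*$ is played at $s_1$, the observations are the same function of $W$ and the agent's actions under $P_0$ and under $P_{\theta,a^*}$. So the event of missing $a^*$ is the same function of $W$, $a^*$ and the agent's random seed in both cases.

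Under the mixture, this event therefore has probability at least $1/2-1/6=1/3$. The same bound holds for some fixed $(\theta,a^*)$. On this event the agent's regret is at least $Gv$, which exceeds the oracle's by at least $Gv/2$.

In both cases, the excess is at least $Gv/32=v(H-1)/96$. It persists after episode $v$, because regret is nondecreasing and the bounds on the oracle hold at all times. ∎
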